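# Convergence Threshold and Optimal Reweighting of Belief Propagation for Likelihood Fusion on Irregular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly reweighted belief propagation fuses the likelihoods held by the nodes of a network, using one tuning parameter $\rho$. Lindberg, Hendrickx and Wymeersch proved that on a $k$-regular graph it converges if and only if $0<\rho<2/k$, and they found the fastest $\rho$. We extend both results to irregular graphs. For every connected graph we give an explicit parameter $\rho_\star$ and its exact rate. Let $N$ be the number of nodes and $\Delta$ the maximum degree. If the average degree is much larger than $\log^2N$, the convergence threshold is $(2+o(1))/\Delta$ and the rate of $\rho_\star$ is optimal up to $o(1)$. This threshold can fail for degrees of order $\log N$. On large random graphs with any degree distribution on $\{3,\dots,\Delta\}$, the threshold is $2/\Delta$ and $\rho_\star$ is asymptotically optimal, apart from a set of parameters of Hausdorff dimension zero.

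## I. Introduction

Belief propagation (BP) [1] computes marginals by passing messages along the edges of a graph, which suits inference in networks. In *distributed likelihood fusion*, all nodes observe one variable and each must learn the product of the local likelihoods. The graphical model then has an equality constraint on every link, and BP counts observations repeatedly around cycles. Reweighted BP [2], [3] counters this by raising messages to a power $\rho$.

Lindberg, Hendrickx and Wymeersch [4] wrote the resulting algorithm as a linear recursion, called uniformly reweighted BP consensus (URW-BPC). On $k$-regular graphs they proved that it converges exactly for $0<\rho<2/k$, and they optimized $\rho$ [4, Theorems 7 and 8]. They also treated trees with $\rho=1$. For other networks they proposed to modify the graph first, which leaves open how the algorithm behaves on the network itself.

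Related work falls into two classes. The first gives optimal rates for schemes that split into scalar modes. Rebeschini and Tatikonda [5] do this for reweighted message passing whose weights have constant row sums, and ask what happens for other weights. França and Bento [6] do it for a form of ADMM. On an irregular graph URW-BPC has no such splitting, because the adjacency and degree matrices do not commute. The second class gives sufficient conditions through contraction or monotonicity [7], [8]. In particular, convergence for $\rho<2/\Delta$ can be read off from the analysis of the primal-dual method of multipliers (PDMM) in [8], and we do not claim it as new.

The difficulty lies in the converse. Necessary conditions and optimality both require *lower* bounds on the eigenvalues of a non-normal matrix, and approximate eigenvectors do not provide these. Our contributions are as follows.

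1. For every connected graph we give a parameter $\rho_\star$ and determine the rate exactly for all $\rho\le\rho_\star$. On regular graphs, $\rho_\star$ is the optimum of [4].
2. For every connected graph we prove a lower bound on the rate. When the average degree is at least $32\log^2(2N)$, it locates the threshold and shows that $\rho_\star$ is optimal, both with error $O(\log N/\sqrt\Delta)$. For the threshold, this error is sharp up to a factor $O(\sqrt{\log N})$.
3. For sparse random graphs we prove both statements with vanishing error, for almost every $\rho$.

Section II states the problem. Section III treats arbitrary graphs and Section IV specific types of graphs. Section V gives examples, and Section VI concludes. Proofs are in the appendices.

### Notation

The identity matrix is $I$ and the all-one vector is $\mathbf 1$. For a real symmetric matrix $M$, $\nu_i(M)$ is its $i$th smallest eigenvalue. Logarithms are natural.

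## II. Problem Formulation

The network is a connected simple graph $\mathcal G$ on $N\ge3$ nodes. It has adjacency matrix $A$, degree matrix $D=\operatorname{diag}(d_n)$, maximum degree $\Delta$ and average degree $\bar d$. The spectral radius of $A$ is $\mu_1$. We put
$$L=\log(2N).$$

Node $n$ holds $x^{(0)}_n=\log p(y_n\mid\theta)$ and needs $\sum_m x_m^{(0)}$. Each value of $\theta$ is processed separately, so we omit it. For $\rho>0$, URW-BPC is the recursion [4]
$$x^{(1)}=(I+\rho A)x^{(0)},\qquad x^{(\ell)}=\rho Ax^{(\ell-1)}+(I-\rho D)x^{(\ell-2)}.\tag{1}$$
We call $\rho$ *convergent* if $x^{(\ell)}$ has a limit for every $x^{(0)}\in\mathbb R^N$. The *threshold* $\rho_c$ is the infimum of the positive parameters that are not convergent.

## III. General Convergence Results

### A. Location of the Eigenvalues

The update matrix of (1) is $P_\rho=\begin{bmatrix}\rho A&I-\rho D\\ I&0\end{bmatrix}$. Its characteristic polynomial is $\det H(\lambda)$, where
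$$H(\lambda)=(\lambda^2-1)I+\rho(D-\lambda A).$$
After a change of variables, this is the determinant in Bartholdi's zeta function [9], whose poles are studied in [10]. For any diagonal $S$ with $S^2=I-\rho D$, the matrix
$$\tilde P_\rho=\begin{bmatrix}\rho A&S\\ S&0\end{bmatrix}\tag{2}$$
has the same characteristic polynomial.

The number $1$ is always an eigenvalue, and $-1$ is one exactly when $\mathcal G$ is bipartite. Delete one copy of $1$ and, in the bipartite case, one copy of $-1$. Let $r(\rho)$ be the largest modulus of the remaining eigenvalues. It is continuous in $\rho$.

**Proposition 1.** *The parameter $\rho$ is convergent if and only if $r(\rho)<1$. In that case $\rho\bar d<2$, the worst-case geometric rate is $r(\rho)$, and*
$$\lim_{\ell\to\infty}x^{(\ell)}=\frac{2\,\mathbf 1^{\mathsf T}x^{(0)}}{N(2-\rho\bar d)}\,\mathbf 1.\tag{3}$$
*Whenever $\rho\bar d<2$, the eigenvalue $1$ is simple, and so is $-1$ if present.*

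*Proof.* See Appendix A-1. The value (3) is from [4]. ∎

Suppose $H(\lambda)v=0$ and $\|v\|=1$. Then
$$\lambda^2-\rho\alpha\lambda+\rho d-1=0,\qquad \alpha=v^*Av,\quad d=v^*Dv,\tag{4}$$
where $|\alpha|\le d\le\Delta$. A non-real eigenvalue therefore satisfies
$$|\lambda|^2=\rho d-1\le\rho\Delta-1.\tag{5}$$
For $\rho=1$ this is an argument of Kotani and Sunada [11].

The real eigenvalues are governed by the following function on $[0,1]$:
$$g(s)=\begin{cases}\nu_2(D-sA),&\mathcal G\text{ bipartite},\\ \min\{\nu_2(D-sA),\ \nu_1(D+sA)\},&\text{otherwise}.\end{cases}$$
It is continuous, with $g(0)\le\Delta$ and $g(1)>0$.

**Lemma 2.** *Let $0<s<1$.*

*(i) If $\rho g(s)\le1-s^2$, then $r(\rho)\ge s$.*

*(ii) If $\rho g(s)\ge1-s^2$ and $\rho\Delta\le1+s^2$, then $r(\rho)\le s$.*

*Proof.* See Appendix A-2. ∎

The next lemma is our main tool. It gives a converse to (5), even when only one node has degree $\Delta$.

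**Lemma 3.** *For every $\rho\ge1/\Delta$,*
$$r(\rho)\ge\sqrt{\rho\Delta-1}-\rho L\sqrt{2\Delta}.\tag{6}$$

*Proof.* See Appendix A-3. ∎

A logarithmic loss of this kind appears in Kahan's work on nearly Hermitian matrices [12], multiplied by the operator norm of the perturbation. Here that norm is at least $\rho\mu_1$, which can be of order one. We use Stahl's theorem [13] to work with the row norm $\rho\sqrt\Delta$ instead.

### B. Convergence

**Theorem 4.** *The following hold on every connected graph.*

*(i) Every $\rho\in(0,2/\Delta)$ is convergent.*

*(ii) If $\rho$ is convergent and $\rho\le1/(16L^2)$, then*
$$\rho\,\big(\Delta-4L\sqrt\Delta\big)<2.\tag{7}$$

*(iii) If $\bar d\ge32L^2$, then every convergent $\rho$ satisfies (7).*

*In particular, if $\Delta\ge64L^2$, then $\Delta-4L\sqrt\Delta\le2/\rho_c\le\Delta$.*

*Proof.* See Appendix A-4. ∎

Some restriction is needed in (ii) and (iii), since $\rho=1$ is convergent on every tree.

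### C. Optimizing the Convergence Rate

Define
$$r_\star=\max\{s\in[0,1]:(1+s^2)\,g(s)\le\Delta(1-s^2)\},\qquad\rho_\star=\frac{1+r_\star^2}{\Delta}.\tag{8}$$
The set contains $0$ but not $1$. Hence $r_\star<1$, and the inequality in (8) is an equality at $r_\star$.

**Theorem 5.** *On every connected graph, $r(\rho_\star)=r_\star$. Moreover:*

*(i) For $\rho<\rho_\star$, $r(\rho)$ is the largest root in $(0,1)$ of $\rho g(s)=1-s^2$, and $r(\rho)>r_\star$.*

*(ii) For $\rho_\star\le\rho\le2/\Delta$,*
$$\sqrt{\rho\Delta-1}-3L/\sqrt\Delta\ \le\ r(\rho)\ \le\ \sqrt{\rho\Delta-1}.$$

*(iii) For $\rho\le1/(16L^2)$, we have $r(\rho)\ge r_\star-6L/\sqrt\Delta$. If $\bar d\ge32L^2$, this holds for all $\rho>0$.*

*Proof.* See Appendix A-5. ∎

**Remark 6.** On a $k$-regular graph, $g(s)=k-s\tilde\mu$, where $\tilde\mu$ is the largest modulus below $k$ of an eigenvalue of $A$. Then (8) becomes
$$r_\star=\frac{\tilde\mu}{k+\sqrt{k^2-\tilde\mu^2}},\qquad\rho_\star=\frac2{k+\sqrt{k^2-\tilde\mu^2}}.$$
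These are the values in [4, Theorem 8].

## IV. Convergence on Specific Graph Types

We now remove the dependence on $N$ for three types of graphs. For a sequence of graphs $\mathcal G_j$, the subscript $j$ marks the corresponding quantities.

### A. Saturated Graphs

Call $\mathcal G$ *saturated* if $A$ has an eigenvector that is supported on the nodes of degree $\Delta$ and whose eigenvalue lies in $(-\Delta,\Delta)$. Regular graphs are saturated. So is every graph in which two nodes of degree $\Delta$ have the same neighbors apart from each other.

**Proposition 7.** *The set of convergent parameters equals $(0,2/\Delta)$ if and only if $\mathcal G$ is saturated. In that case $\rho_\star$ is the unique minimizer of $r$.*

*Proof.* See Appendix B-1. ∎

With Remark 6 and (3), this contains both main theorems of [4].

### B. Graphs with Hubs

Trees and planar graphs satisfy $\mu_1=O(\sqrt\Delta)$. For such graphs the degrees may grow arbitrarily slowly with $N$.

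**Proposition 8.** *If $\mu_{1,j}/\Delta_j\to0$, then $\Delta_j\,\rho_{c,j}\to2$.*

*Proof.* See Appendix B-2. ∎

### C. Sparse Random Graphs

Fix $\Delta\ge3$. Call a sequence of connected graphs with maximum degree $\Delta$ *admissible* if it has two properties.

- It converges locally to a random rooted tree $(\mathcal T,o)$. That is, for each $R$, the ball of radius $R$ around a uniform node converges in law to the ball around $o$.
- For each $R$, with positive probability, all nodes of $\mathcal T$ within distance $R$ of $o$ have degree $\Delta$.

**Theorem 9.** *For an admissible sequence there is a set $\mathcal Z$ of Hausdorff dimension zero, depending only on the law of $(\mathcal T,o)$, such that*
$$\liminf_{j\to\infty}r_j(\rho)\ge\sqrt{\rho\Delta-1}\qquad\text{for all }\rho\in(1/\Delta,1]\setminus\mathcal Z.\tag{9}$$
*Moreover $\rho_{c,j}\to2/\Delta$, and for each $\rho\in(0,1]\setminus\mathcal Z$:*

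*(i) for all large $j$, $\rho$ is convergent on $\mathcal G_j$ if and only if $\rho<2/\Delta$;*

*(ii) $r_j(\rho)\ge r_j(\rho_{\star,j})-o(1)$.*

*Proof.* See Appendix B-3. ∎

Together with Theorem 5, this determines the rate up to $o(1)$ for almost every $\rho<2/\Delta$.

The main application is to uniformly random simple graphs with prescribed degrees in $\{3,\dots,\Delta\}$. Suppose that the proportion of nodes of degree $k$ tends to $p_k$, with $p_\Delta>0$. These graphs are connected with high probability, and they converge locally in probability to the Galton–Watson tree with root degree law $(p_k)$ and size-biased degrees elsewhere [14, Ch. 4]. Every subsequence thus has a further subsequence that is almost surely admissible from some index on. Hence Theorem 9 holds for them in probability.

The set $\mathcal Z$ cannot be dropped from (9) in general. Growing balls of the $\Delta$-regular tree form an admissible sequence, and they have $r_j(1)=0$ by [4, Proposition 4].

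## V. Examples and Discussion

### A. Sharpness of Theorem 4

One might expect $\Delta\rho_c\to2$ whenever $\Delta\to\infty$. This is false.

**Proposition 10.** *For all integers $h\ge2$ and $m\ge1$ there is a connected graph with $\Delta=mh^2$ and $N=(h^4-h^3+1)^m$ such that*
$$\Delta-\frac2{\rho_c}\ \ge\ \frac{mh}5\ \ge\ \frac1{10}\sqrt{\frac{\Delta\log N}{\log h}}.$$

*Proof.* See Appendix C. ∎

The case $m=1$ shows that the power $\sqrt\Delta$ in (7) cannot be lowered. For $h=2$ we get $\Delta=4m$, $N=9^m$ and $\rho_c\ge20/(9\Delta)$. So the correction $4L\sqrt\Delta$ cannot be replaced by $o(\sqrt{\Delta\log N})$.

### B. The Cost of Irregularity

On large random $k$-regular graphs, $\tilde\mu\to2\sqrt{k-1}$ in probability [15], so the optimal rate tends to $1/\sqrt{k-1}$. This is about $0.71$ for $k=3$ and $0.58$ for $k=4$.

Now mix degrees $3$ and $4$ in any fixed positive proportions. Lemma 12 below gives $g(s)\le3-2\sqrt2\,s+o(1)$, and substituting $s=0.87$ in (8) yields $r_\star\ge0.87$ with high probability. By Theorem 9, almost every $\rho\in(0,1]$ has rate at least $0.87-o(1)$. The mixed network is thus slower than either regular one.

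### C. Comparison with Added Self-Loops

One proposal in [4] is to replace $A$ by $A'=A+\Delta I-D$ and tune as for a regular graph. We have $\Delta I\mp sA'\succeq D\mp sA$ for $s\in[0,1]$. By (8), the resulting rate is at most $r_\star$ when $\mathcal G$ is not bipartite.

On bipartite graphs the self-loops can be harmful. Let $\mathcal G$ be $K_{k,k}$ with one edge removed. Then $g(s)\ge k-2$, so $r_\star\le1/\sqrt{k-1}$. The vector equal to $\pm1$ on the two sides has Rayleigh quotient $-k+2/k$ for $A'$, and $-k$ is not an eigenvalue of $A'$. By the formula in Remark 6, the best rate with self-loops is at least $1-2/k$.

## VI. Conclusion

We extended the convergence condition and the optimal reweighting of [4] beyond regular graphs. The threshold is $2/\Delta$ and the best parameter is (8). This holds exactly on saturated graphs, up to $O(\log N/\sqrt\Delta)$ on all graphs of large average degree, and asymptotically for almost every parameter on sparse random graphs. Two questions remain open. One is whether $\log N$ in (7) can be replaced by $O(\sqrt{\log N})$. The other is whether (9) holds for every $\rho\in(1/\Delta,1)$ on random graphs.

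## Appendix A: Proofs for Section III

### 1. Proof of Proposition 1

The matrix $H(1)=\rho(D-A)$ is positive semidefinite with kernel spanned by $\mathbf 1$. Its adjugate is therefore a positive multiple of $\mathbf 1\mathbf 1^{\mathsf T}$, and $(\det H)'(1)$ is a positive multiple of
$$\mathbf 1^{\mathsf T}H'(1)\mathbf 1=N(2-\rho\bar d).$$
So $1$ is simple if $\rho\bar d<2$ and multiple if $\rho\bar d=2$. If $\rho\bar d>2$, the monic polynomial $\det H$ has a root above $1$. Thus $r(\rho)<1$ implies $\rho\bar d<2$.

The matrix $H(-1)=\rho(D+A)$ is singular exactly when $\mathcal G$ is bipartite. In that case $H(-\lambda)$ is similar to $H(\lambda)$, so the spectrum is symmetric.

For large $|\lambda|$, (1) gives
$$\sum_{\ell\ge0}x^{(\ell)}\lambda^{-\ell-1}=(\lambda+1)H(\lambda)^{-1}x^{(0)}.$$
The poles of $H^{-1}$ are exactly the zeros of $\det H$.

If $r(\rho)<1$, the factor $\lambda+1$ cancels any pole at $-1$. The pole at $1$ is simple with residue (3), and the remaining poles give the rate $r(\rho)$.

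If $r(\rho)\ge1$, there are two cases. Either some pole $\lambda\ne\pm1$ has $|\lambda|\ge1$, or $1$ is a multiple zero of $\det H$. In the second case $1$ is a multiple pole, because the adjugate does not vanish there. In both cases (1) has no limit for some coordinate vector $x^{(0)}$. ∎

### 2. Proof of Lemma 2

For $t>0$ put
$$K_\pm(t)=H(\pm t)/t=tI\mp\rho A+(\rho D-I)/t.$$
For non-bipartite $\mathcal G$, the number $(\rho g(t)-1+t^2)/t$ is the smaller of $\nu_2(K_+(t))$ and $\nu_1(K_-(t))$. For bipartite $\mathcal G$ it equals $\nu_2(K_+(t))$.

(i) This number is nonpositive at $t=s$ and positive at $t=1$, so it vanishes at some $t\in[s,1)$. Then $t$ or $-t$ is an eigenvalue.

(ii) Non-real eigenvalues have modulus at most $s$ by (5). For $t>s$,
$$K_\pm'(t)=I-(\rho D-I)/t^2\succ0,$$
so every $\nu_i(K_\pm(t))$ increases strictly on $[s,\infty)$. Hence $\nu_2(K_+(t))>0$ for $t>s$, and $\nu_1(K_+(t))$ vanishes there only at $t=1$. The only eigenvalue above $s$ is thus $1$. It is simple because $\rho\bar d<2$.

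If $\mathcal G$ is bipartite, symmetry handles the negative eigenvalues. Otherwise $K_-(t)\succ0$ for $t>s$, so no eigenvalue lies below $-s$. ∎

### 3. Proof of Lemma 3

We use Stahl's theorem, formerly the Bessis–Moussa–Villani conjecture [13], [16]: *for Hermitian matrices $M$ and $X$ there is a nonnegative, compactly supported measure $\omega$ on $\mathbb R$ with $\operatorname{tr}e^{M+zX}=\int e^{zu}\,d\omega(u)$.* Both sides are entire in $z$, so the identity holds for complex $z$.

In (2), take $S=S_1+\mathrm iS_2$, where $S_1$ and $S_2$ are diagonal with entries
$$S_{1,n}=\sqrt{\max(1-\rho d_n,0)},\qquad S_{2,n}=\sqrt{\max(\rho d_n-1,0)}.$$
Then $\tilde P_\rho=X+\mathrm iY$ with the real symmetric matrices
$$X=\begin{bmatrix}\rho A&S_1\\S_1&0\end{bmatrix},\qquad Y=\begin{bmatrix}0&S_2\\S_2&0\end{bmatrix}.$$
Choose $t>0$ with $t^2=2/(\rho^2\Delta)$. Since $\rho\Delta\ge1$, we have $t^2\le2\Delta$. Put $y=\sqrt{\rho\Delta-1}$ and $Z(z)=\operatorname{tr}e^{tY+zX}$. Then
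$$Z(0)=2\sum_n\cosh(tS_{2,n})\ge e^{ty}.$$

Stahl's theorem and $\cos u\ge1-u^2/2$ give
$$\operatorname{Re}Z(-\mathrm it)\ge Z(0)-\tfrac12t^2Z''(0).\tag{10}$$
Work in an orthonormal eigenbasis of $tY$, with eigenvalues $m_i$. By Duhamel's formula and convexity of the exponential,
$$Z''(0)=\sum_{i,k}|X_{ik}|^2\int_0^1e^{um_i+(1-u)m_k}\,du\le\operatorname{tr}(X^2e^{tY}).$$
The four blocks of $e^{tY}$ are diagonal matrices, and the off-diagonal blocks of $X^2$ have zero diagonal. Also $(A^2)_{nn}=d_n$. Therefore
$$\operatorname{tr}(X^2e^{tY})=\sum_n(\rho^2d_n+2S_{1,n}^2)\cosh(tS_{2,n})\le\tfrac12\rho^2\Delta\,Z(0)+2N,$$
where we used $S_{1,n}\le1$ and $S_{1,n}S_{2,n}=0$. Inserting this in (10),
$$\operatorname{Re}Z(-\mathrm it)\ge\tfrac12Z(0)-t^2N\ge\tfrac12e^{ty}-2\Delta N.$$

On the other hand, $Z(-\mathrm it)=\operatorname{tr}e^{-\mathrm it\tilde P_\rho}$. Every eigenvalue of $\tilde P_\rho$ has imaginary part at most $r(\rho)$, so $|Z(-\mathrm it)|\le2Ne^{t\,r(\rho)}$. Combining the two bounds,
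$$e^{ty}\le4N(\Delta+1)e^{t\,r(\rho)}\le(2N)^2e^{t\,r(\rho)}.$$
Hence $y-r(\rho)\le2L/t=\rho L\sqrt{2\Delta}$. ∎

### 4. Proof of Theorem 4

(i) We first note that, in (4),
$$\rho d<2\quad\Longrightarrow\quad|\lambda|<1\ \text{ or }\ \lambda=\pm1.\tag{11}$$
Indeed, the product of the two roots lies in $(-1,1)$, which settles the non-real case. If a real root had modulus above $1$, the other would lie in $(-1,1)$, and the quadratic would be negative at $1$ or at $-1$. Its values there are $\rho(d\mp\alpha)\ge0$. This proves (11), and (i) follows from Proposition 1.

Alternatively, (1) is PDMM with penalty $\rho$ for the local costs $\frac12(2-\rho d_n)x^2-2x_n^{(0)}x$. These are strongly convex when $\rho<2/\Delta$, so [8] applies.

(ii) Put $b=\rho\Delta$ and $\varepsilon=\rho L\sqrt{2\Delta}$. We may assume $b\ge1$. The hypothesis gives $\varepsilon^2\le b/8$, so by Lemma 3,
$$\sqrt{b-1}<1+\varepsilon\le1+\sqrt{b/8}.$$
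The function $\sqrt{b-1}-\sqrt{b/8}$ is increasing and exceeds $1$ at $b=4$. Hence
$$\rho\Delta<4,\tag{12}$$
and $\varepsilon<1/\sqrt2$. Squaring now gives $b<2+\varepsilon(2+\varepsilon)<2+4\rho L\sqrt\Delta$, which is (7).

(iii) By Proposition 1, a convergent $\rho$ satisfies $\rho<2/\bar d\le1/(16L^2)$.

Finally, if $\Delta\ge64L^2$, then $\rho=2/(\Delta-4L\sqrt\Delta)$ is at most $4/\Delta\le1/(16L^2)$. It violates (7), so it is not convergent. ∎

### 5. Proof of Theorem 5

By (8), $\rho_\star g(r_\star)=1-r_\star^2>0$.

Let $\rho<\rho_\star$. The function $\rho g(s)-1+s^2$ is negative at $r_\star$ and positive at $1$, so its largest root $s$ lies in $(r_\star,1)$. Since $\rho\Delta<1+s^2$, both parts of Lemma 2 apply, and $r(\rho)=s$. This proves (i).

Let $\rho_\star<\rho<2/\Delta$ and put $s=\sqrt{\rho\Delta-1}\in(r_\star,1)$. Maximality in (8) gives $\rho g(s)>1-s^2$, so $r(\rho)\le s$ by Lemma 2(ii). By continuity this bound extends to both endpoints. Together with (i) and continuity, it gives $r(\rho_\star)=r_\star$. The lower bound in (ii) is (6) with $\rho\le2/\Delta$.

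For (iii), only convergent $\rho>\rho_\star$ need attention. Under either hypothesis they satisfy (12). Then (6) gives $r(\rho)\ge r_\star-4\sqrt2\,L/\sqrt\Delta$. ∎

## Appendix B: Proofs for Section IV

We begin with two auxiliary lemmas. The first is standard potential theory. It rests on the fact that a subharmonic function on a planar domain, if not identically $-\infty$, equals $-\infty$ only on a polar set, and such sets have Hausdorff dimension zero [17], [18].

**Lemma 11.** *Let $u_n\le0$ be subharmonic, or identically $-\infty$, on a domain in $\mathbb C$. If $\limsup_nu_n(w_0)=0$ at one point, then $\{w:\limsup_nu_n(w)<0\}$ has Hausdorff dimension zero.*

*Proof.* Choose a subsequence with $\sum_i|u_{n_i}(w_0)|<\infty$. The partial sums of $\sum_iu_{n_i}$ decrease to a subharmonic function that is finite at $w_0$. It equals $-\infty$ on the given set. ∎

The second uses the fact that the adjacency operator of the $k$-regular tree has spectrum $[-2\sqrt{k-1},2\sqrt{k-1}]$ [19].

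**Lemma 12.** *Let $\mathcal G_j$ have uniformly bounded degrees, and let $k\ge3$. Suppose that, for each $R$, the fraction of nodes whose ball of radius $R$ is that of the $k$-regular tree has positive lower limit. Then there are numbers $\alpha$ arbitrarily close to $2\sqrt{k-1}$ with the following property. For some $c>0$ and all large $j$, there is a subspace $\mathcal S_j\subset\mathbb R^{N_j}$ of dimension at least $cN_j$ on which*
$$Dv=kv,\qquad v^{\mathsf T}Av=\alpha\|v\|^2.$$
*In particular, $\limsup_jg_j(s)\le k-2s\sqrt{k-1}$.*

*Proof.* Take a finitely supported vector on the tree whose Rayleigh quotient $\alpha$ is close to $2\sqrt{k-1}$. Since degrees are bounded, a greedy choice gives at least $cN_j$ copies of it in $\mathcal G_j$, supported on disjoint, mutually non-adjacent sets of nodes of degree $k$. Let $\mathcal S_j$ be their span. The last claim follows from the min–max principle, as $N_j\to\infty$. ∎

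### 1. Proof of Proposition 7

Suppose $Av=\mu v$ and $Dv=\Delta v$ with $v\neq0$ and $|\mu|<\Delta$. Both roots of $\lambda^2-\rho\mu\lambda+\rho\Delta-1$ are eigenvalues of $P_\rho$, and neither is $\pm1$. Hence $r(\rho)\ge\sqrt{|\rho\Delta-1|}$. With Theorems 4(i) and 5, this gives both claims for saturated graphs.

Now suppose $\mathcal G$ is not saturated, and let $\rho=2/\Delta$. The graph is irregular, so $\rho\bar d<2$ and neither of $\pm1$ is a multiple eigenvalue. By Theorem 5(ii), $r(\rho)\le1$. Equality would require a non-real eigenvalue $\lambda$ with $|\lambda|=1$. Then (5) forces $Dv=\Delta v$, and $H(\lambda)v=0$ becomes $Av=\Delta(\operatorname{Re}\lambda)v$. The graph would be saturated. So $2/\Delta$ is convergent. ∎

### 2. Proof of Proposition 8

By Theorem 4(i), $\Delta_j\rho_{c,j}\ge2$. Suppose that, after passing to a subsequence, $\Delta_j\rho_{c,j}\ge2+\varepsilon$ for some $\varepsilon\in(0,1)$.

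Put $\eta_j=\mu_{1,j}/\Delta_j$. For $z\in\mathbb C$, let $R_j(z)$ be the spectral radius of $P_{z/\Delta_j}$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [17]. Equation (4) also holds for complex $\rho$, and it gives
$$R_j(z)\le\eta_j|z|+\sqrt{\max(1,|z-1|)}.$$
So on the annulus $1<|z-1|<3$, the function
$$u_j(z)=\log R_j(z)-\tfrac12\log|z-1|-4\eta_j$$
is subharmonic and nonpositive.

At $z=-1$, the matrix (2) is real symmetric and has an entry of modulus $\sqrt2$. Hence $R_j(-1)\ge\sqrt2$ and $u_j(-1)\to0$. On the interval $(2,2+\varepsilon)$, convergence gives $R_j=1$, so $\limsup_ju_j<0$ there. This contradicts Lemma 11. ∎

### 3. Proof of Theorem 9

For negative $\rho$ the matrix (2) is symmetric, so test vectors do locate eigenvalues. We carry this information to positive $\rho$ through the complex plane. The transfer uses Hartogs's classical device of applying subharmonicity to Taylor coefficients.

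Put $q=\Delta-1$, $a=2\sqrt q$ and
$$p(\lambda,\rho)=\lambda^2-\rho a\lambda+\rho\Delta-1.$$
The discriminant of $p$ in $\lambda$ is $4(q\rho-1)(\rho-1)$.

If $1/\Delta<\rho<1/q$, the discriminant is positive, so $s=\sqrt{\rho\Delta-1}\in(0,1)$ satisfies $p(s,\rho)<0$. Equivalently, $\rho(\Delta-sa)<1-s^2$. Lemmas 12 and 2(i) then give (9). We place $1/q$, $2/\Delta$ and $1$ in $\mathcal Z$. It remains to treat $1/q<\rho<1$.

*Step 1: the limiting Stieltjes transform.* Let
$$\mathcal W(\lambda,\rho)=\{\lambda^2-1+\rho(d-\lambda\alpha):-a\le\alpha\le a,\ 0\le d\le\Delta\},$$
and let $\mathcal U\subset\mathbb C^2$ be the open set on which $0\notin\mathcal W$. Define $A$, $D$ and $H$ on $\ell^2(\mathcal T)$ as before. Since $\mathcal T$ embeds in the $\Delta$-regular tree, $\|A\|\le a$. The numerical range of $H$ thus lies in $\mathcal W$. On $\mathcal U$, it follows that $H$ is invertible with $\|H^{-1}\|\le1/\operatorname{dist}(0,\mathcal W)$. Hence
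$$f(\lambda,\rho)=\mathbb E\big[\big((2\lambda I-\rho A)H^{-1}\big)_{oo}\big]$$
is holomorphic on $\mathcal U$.

Let $\lambda_1,\dots,\lambda_{2N_j}$ be the eigenvalues of $P_\rho$ on $\mathcal G_j$. For fixed $\rho$ and large $|\lambda|$, the Neumann series of $H^{-1}$ converges uniformly in $j$. Each diagonal entry of each term depends on a ball of bounded radius. Local convergence therefore gives
$$\frac1{N_j}\sum_i\frac1{\lambda-\lambda_i}=\frac1{N_j}\operatorname{tr}\big(H'(\lambda)H(\lambda)^{-1}\big)\longrightarrow f(\lambda,\rho).\tag{13}$$

*Step 2: coordinates near the curve $p=0$.* Let
$$\Omega=\mathbb C\setminus\big([0,\infty)\cup\{-1\}\big),\qquad\varphi(w)=\frac{1-w^2}{\Delta-aw}.$$
On $\Omega$ the function $\varphi$ is holomorphic and nonzero, and $w$ is a root of $p(\cdot,\varphi(w))$. This root is simple, because $2w=a\varphi(w)$ only at $w=q^{\pm1/2}$.

For $\lambda\notin[0,\infty)$, let $\sigma=\sqrt{-\lambda}$ with $\operatorname{Re}\sigma>0$. For $\rho=\varphi(w)$, put $\zeta=p(\lambda,\rho)/(\rho\sigma)$. The elements of $\mathcal W$ can be written as
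$$\rho\sigma\big[\zeta-\sigma(a-\alpha)-\sigma^{-1}(\Delta-d)\big].$$
The bracket has real part at most $\operatorname{Re}\zeta$. Thus
$$\operatorname{Re}\zeta<0\quad\Longrightarrow\quad\operatorname{dist}(0,\mathcal W)\ge|\rho\sigma|\,|\operatorname{Re}\zeta|.\tag{14}$$

Fix a domain $\Omega'$ that contains $-2$ and has compact closure in $\Omega$. The map $\lambda\mapsto\zeta$ has a simple zero at $\lambda=w$. By the inverse function theorem and compactness, there is an $\varepsilon>0$ such that it has a jointly holomorphic local inverse $\Lambda(\zeta,w)$ on $\{|\zeta|<3\varepsilon\}\times\Omega'$, with $\Lambda(0,w)=w$. We may assume that $\Lambda$ stays in a compact subset of $\mathbb C\setminus[0,\infty)$. By (14),
$$\Phi(\zeta,w)=f\big(\Lambda(\zeta,w),\varphi(w)\big)$$
is holomorphic where $\operatorname{Re}\zeta<0$, and $|\Phi|\le C/|\operatorname{Re}\zeta|$ there for a constant $C$.

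Expand $\Phi(\zeta,w)=\sum_nc_n(w)(1+\zeta/\varepsilon)^n$. Each $c_n$ is holomorphic on $\Omega'$. For $n\ge1$, Cauchy's estimate on the circle $|1+\zeta/\varepsilon|=n/(n+1)$ gives $|c_n|\le C_n:=eC(n+1)/\varepsilon$. So the functions
$$u_n=\tfrac1n\log(|c_n|/C_n)$$
are nonpositive and subharmonic, or identically $-\infty$. The closed disc $|1+\zeta/\varepsilon|\le1$ lies in the domain of $\Phi(\cdot,w)$, except for the point $0$. Consequently
$$\limsup_nu_n(w)<0\iff\Phi(\cdot,w)\text{ extends holomorphically across }\zeta=0.\tag{15}$$

*Step 3: there is no extension at $w=-2$.* Here $\rho_1=\varphi(-2)<0$, and $-2$ is the smaller root of $p(\cdot,\rho_1)$. The matrices (2) are real symmetric and uniformly bounded. Let $\omega$ be a weak limit point of the measures $N_j^{-1}\sum_i\delta_{\lambda_i}$. By (13),
$$f(\lambda,\rho_1)=\int\frac{d\omega(t)}{\lambda-t}$$
for large $|\lambda|$.

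The quadratics that define $\mathcal W$ have negative constant term, so their roots are real. Hence $(\lambda,\rho_1)\in\mathcal U$ for every non-real $\lambda$, and the identity holds for all such $\lambda$. For real $\lambda<-2$ we have $\zeta<0$, so $f(\cdot,\rho_1)$ is holomorphic there as well.

If $\Phi(\cdot,-2)$ extended across $0$, then $f(\cdot,\rho_1)$ would extend across $-2$. Stieltjes inversion would then give $\omega((-\infty,-2+2\eta))=0$ for some $\eta>0$.

Now apply Lemma 12 with $k=\Delta$. The compression of (2) to $\mathcal S_j\oplus\mathcal S_j$ is a direct sum of $\dim\mathcal S_j$ blocks of size two, each with characteristic polynomial
$$\lambda^2-\rho_1\alpha\lambda+\rho_1\Delta-1.$$
For $\alpha$ close to $a$, the smaller root is at most $-2+\eta$. By Cauchy interlacing, at least $cN_j$ eigenvalues of (2) are at most $-2+\eta$. Hence $\omega((-\infty,-2+\eta])\ge c$, a contradiction.

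By (15), $\limsup_nu_n(-2)=0$. Lemma 11 shows that
$$\mathcal E(\Omega')=\{w\in\Omega':\limsup_nu_n(w)<0\}$$
has dimension zero. Exhaust $\Omega$ by countably many such domains $\Omega'$, and add the real points of all the sets $\varphi(\mathcal E(\Omega'))$ to $\mathcal Z$. Since $\varphi$ is locally Lipschitz, $\mathcal Z$ has dimension zero. It depends only on $f$, hence only on the law of $(\mathcal T,o)$.

*Step 4: a failure of (9) gives an extension.* Let $1/q<\rho<1$, and let $w$ be the root of $p(\cdot,\rho)$ in the upper half-plane. Then $|w|=\sqrt{\rho\Delta-1}$ and $\varphi(w)=\rho$. Suppose that $r_j(\rho)\le R<|w|$ along a subsequence.

Along it, no eigenvalue lies in the domain $\mathcal O=\{\lambda:\operatorname{Im}\lambda>0,\ |\lambda|>R\}$. The left side of (13) is therefore locally uniformly bounded on $\mathcal O$. By Vitali's theorem it converges to a holomorphic function $\tilde f$ on $\mathcal O$, which equals $f(\cdot,\rho)$ for large $|\lambda|$.

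A non-real $\lambda$ is a root of $\lambda^2-\rho\alpha\lambda+\rho d-1$ exactly when $2\operatorname{Re}\lambda=\rho\alpha$ and $|\lambda|^2=\rho d-1$. So for such $\lambda$,
$$(\lambda,\rho)\in\mathcal U\iff|\operatorname{Re}\lambda|>\rho a/2\ \text{ or }\ |\lambda|>|w|.$$
This condition and membership in $\mathcal O$ both persist along the ray $\{t\lambda:t\ge1\}$. Continuing inward along the ray, we get $f(\lambda,\rho)=\tilde f(\lambda)$ for every $\lambda\in\mathcal O$ with $(\lambda,\rho)\in\mathcal U$.

Take a domain $\Omega'$ of the exhaustion that contains $w$. Since $w\in\mathcal O$, the function $\tilde f(\Lambda(\zeta,w))$ extends $\Phi(\cdot,w)$ across $\zeta=0$. By (15), $w\in\mathcal E(\Omega')$, so $\rho\in\mathcal Z$. This proves (9).

*Step 5: consequences.* Claim (i) follows from (9), Proposition 1 and Theorem 4(i). Since $\mathcal Z$ contains no interval and $2/\Delta<1$, it also gives $\rho_{c,j}\to2/\Delta$. For (ii), Theorem 5 covers the indices with $\rho\le\rho_{\star,j}$. For the other indices, $\sqrt{\rho\Delta-1}>r_{\star,j}$ and (9) applies. ∎

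## Appendix C: Proof of Proposition 10

Let $\mathcal G_0$ be the tree of depth two whose root has $h^2$ children, each of which has $h^2-h-1$ leaves attached. It has $h^4-h^3+1$ nodes, and every node other than the root has degree at most $h^2-h$.

Let $|\lambda|\ge1$, and let $v$ be a unit eigenvector of $D_0-\lambda A_0$ with eigenvalue $\xi$. Let $v_0,v_1,v_2$ be its coordinates along the normalized indicator vectors of the three levels. With $h'=\sqrt{h^2-h-1}\le h$,
$$(h^2-\xi)v_0=\lambda hv_1,\qquad(h^2-h-\xi)v_1=\lambda(hv_0+h'v_2).$$
Eliminating $\xi$ gives $hv_0v_1=\lambda(hv_1^2-hv_0^2-h'v_0v_2)$. Therefore
$$|v_0|^2\le|v_1|^2+|v_0||v_1|+|v_0||v_2|\le\tfrac12|v_0|^2+2\big(1-|v_0|^2\big).$$
So $|v_0|^2\le4/5$, and $v^*D_0v\le h^2-h/5$.

Let $\mathcal G$ be the Cartesian product of $m$ copies of $\mathcal G_0$. It has the stated $\Delta$ and $N$. The matrix $D-\lambda A$ is the Kronecker sum of $m$ copies of $D_0-\lambda A_0$. Each of its eigenvalues thus has an eigenvector that is a tensor product of unit eigenvectors of the factor.

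If $\lambda$ is an eigenvalue of $P_\rho$ with $|\lambda|\ge1$, then $(1-\lambda^2)/\rho$ is an eigenvalue of $D-\lambda A$. Using such a product vector, we find that (4) holds with
$$d\le m(h^2-h/5)=\Delta-mh/5.$$
The case $\lambda=1$ shows that $\bar d$ obeys the same bound.

Suppose $\rho(\Delta-mh/5)<2$. By (11), only $\pm1$ can be eigenvalues outside the open unit disc, and by Proposition 1 they are simple. So $\rho$ is convergent, which proves the first inequality. The second follows from $mh=\sqrt{m\Delta}$ and $\log N\le4m\log h$. ∎

## References

[1] J. Pearl, "Fusion, propagation, and structuring in belief networks," *Artificial Intelligence*, vol. 29, 1986.

[2] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "A new class of upper bounds on the log partition function," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] H. Wymeersch, F. Penna, and V. Savić, "Uniformly reweighted belief propagation for estimation and detection in wireless networks," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

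[4] C. Lindberg, J. M. Hendrickx, and H. Wymeersch, "Optimizing reweighted belief propagation for distributed likelihood fusion problems," arXiv:1801.09281, 2018.

[5] P. Rebeschini and S. Tatikonda, "Accelerated consensus via min-sum splitting," arXiv:1706.03807, 2017.

[6] G. França and J. Bento, "Distributed optimization, averaging via ADMM, and network topology," arXiv:2009.02604, 2020.

[7] T. Roosta, M. J. Wainwright, and S. Sastry, "Convergence analysis of reweighted sum-product algorithms," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[8] T. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," arXiv:1706.02654, 2017.

[9] L. Bartholdi, "Counting paths in graphs," *Enseign. Math.*, vol. 45, 1999.

[10] S. Matsuura and K. Ohta, "Functional equations and pole structure of the Bartholdi zeta function," arXiv:2408.04952, 2024.

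[11] M. Kotani and T. Sunada, "Zeta functions of finite graphs," *J. Math. Sci. Univ. Tokyo*, vol. 7, 2000.

[12] W. Kahan, "Spectra of nearly Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 48, 1975.

[13] H. Stahl, "Proof of the BMV conjecture," *Acta Math.*, vol. 211, pp. 255–290, 2013.

[14] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge Univ. Press, 2024.

[15] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[16] A. Eremenko, "Herbert Stahl's proof of the BMV conjecture," arXiv:1312.6003, 2013.

[17] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[18] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*. Springer, 2001.

[19] H. Kesten, "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, vol. 92, 1959.
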